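# Characterizing Estimable Distribution Discrepancies by Twin Shattering

Claude

*Autonomous unpublished manuscript*

## Abstract

When test samples carry no labels, the applicability of a hypothesis is often judged by estimating a discrepancy between the training and test distributions. We determine when this is possible. We assume a fixed hypothesis with bounded loss, finitely many labels, a bounded ratio between the two distributions, and an unrestricted input distribution. Prior knowledge is an arbitrary class, subject only to measurability, that may couple the label posterior, the density ratio and the likelihood ratio. The discrepancy is any continuous function of the joint law of these quantities and the loss. This covers the risk gap, importance divergence, f-divergences and the Bayes error. We prove that the minimax error converges to exactly half of a combinatorial quantity, the *twin gap*. The error decays polynomially if and only if a finite version of this gap does, provided the discrepancy is Lipschitz. One confidence set, which is not computationally efficient, attains the limit for all discrepancies at once. Under covariate shift with separate classes for posteriors and unnormalized ratios, importance divergence is estimable exactly when the ratio class has uniformly finite fat-shattering dimension on the regions where the hypothesis can incur loss.

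## 1 Introduction

A hypothesis selected on one distribution is frequently used on another, from which only inputs are available. Zhao, Cao, Fan and Zheng [1] measure its applicability by the *importance divergence* (I-Div), a loss-weighted $L^1$ distance between the two joint distributions. They transfer the sampling to the training data through a density ratio and a likelihood ratio. The class of density ratios depends on the hypothesis, and the class of likelihood ratios depends on the density ratio. They propose, as future work, estimators that avoid the likelihood ratio. Behind this proposal lies a general question: *Which assumptions allow a given discrepancy to be estimated, by any method?*

Identifiability does not answer it. The test risk is identified under covariate shift, yet no sample size suffices over all bounded ratios and all posteriors [2, 3]. Learnability does not answer it either. Under label shift with a well-conditioned confusion matrix, the class weights can be estimated [4], and hence so can I-Div. Both ratios nevertheless depend on an unrestricted posterior. Learning has a combinatorial characterization valid for every class [5, 6], but we know of none for estimating discrepancies. Appendix A reviews related work.

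We give such a characterization through *twin shattering*. The obstruction is a long sequence of inputs on which the class realizes two product sets of local values. Random choices from the two sets look alike at each input, but give different discrepancies. That this prevents estimation follows from a familiar collision argument. Our main result is the converse: for every class and every continuous discrepancy in the setting of Section 2, there is no other obstruction, and the limiting minimax error is exactly half of the largest such difference.

The proof rests on a dichotomy for sets of words, which yields either a large balanced product set or a small family of linear tests. It requires no convexity, smoothness or product structure of the class.

## 2 Preliminaries

Let $\mathcal X$ be the input space and $\mathcal Y$ a finite label set. A hypothesis is fixed independently of the samples, and $\ell_y(x)\in[0,1]$ is its loss at $(x,y)$. A *shift class* is any nonempty set $\mathcal C$ of pairs $(\eta,w)$, where $\eta$ is a label posterior and $w:\mathcal X\times\mathcal Y\to[1/B,B]$. The training distribution $P$ has posterior $\eta$ and an arbitrary input marginal. The test distribution is $Q=wP/\mathbb E_Pw$. We observe $N$ labeled samples from $P$ and $N$ inputs from $Q$. With density ratio $r$ and likelihood ratio $v$, we have $rv=w/\mathbb E_Pw$, and I-Div equals $\mathbb E_P[|rv-1|\,\ell]$.

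We work in a framework that contains this problem.

**States and models.** Let $\mathcal S$ be a compact subset of a $k$-dimensional normed space, with distance $\rho$ and diameter at most one. Each *state* $s\in\mathcal S$ has an outcome law $p_s$ on a finite set $\mathcal Z$, and $\|p_s-p_{s'}\|_1\le L\rho(s,s')$ for some $L\ge1$. Different states may have the same outcome law. For a law $\nu$ on $\mathcal S$, write $p_\nu=\int p_s\,d\nu(s)$.

A *model* $\mathcal M$ is any nonempty set of measurable maps $m:\mathcal X\to\mathcal S$. An *instance* consists of $m\in\mathcal M$ and any distribution $\mu$ on $\mathcal X$. It generates $n$ independent pairs

$$X_i\sim\mu,\qquad Z_i\mid X_i\sim p_{m(X_i)}.$$

For each finite Borel rounding of $\mathcal S$, we assume that the set of rounded vectors $\{(m(X_i))_{i\le n}:m\in\mathcal M\}$ depends measurably on the inputs. This is automatic for countable $\mathcal M$ or countable $\mathcal X$.

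**Discrepancies.** The *profile* $\lambda$ of an instance is the law of $m(X)$. Laws on $\mathcal S$ form a compact space under the Wasserstein-1 distance $W$. A *discrepancy* is any continuous real function $\Theta$ on this space. Its minimax error, over possibly randomized estimators, is

$$\mathcal E_n=\inf_{\hat\theta}\sup_{\mu,m}\mathbb E|\hat\theta-\Theta(\lambda)|.$$

We call $\Theta$ *estimable* if $\mathcal E_n\to0$. Unless stated otherwise, constants $c,C>0$ depend only on $k$, $L$ and $|\mathcal Z|$.

For a shift class, the state at $x$ records $\eta(x)$, a multiple of $w(x,\cdot)$, and $\ell(x)$. The outcome is a training label or the symbol "?" of a test input. Appendix B shows that this pooled problem is equivalent to the two-sample problem, and that I-Div and the risk gap are Lipschitz discrepancies.

## 3 Twin shattering

We first define twins and show that they cannot be distinguished. We then construct tests that distinguish all other pairs. Together, these results give the exact minimax limit.

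### 3.1 Twin profiles

Let $A_1,\dots,A_t$ be finite nonempty subsets of $\mathcal S$. A sequence $x_1,\dots,x_t$, with repetitions allowed, is *$\gamma$-shattered with values $(A_i)$* if for every $s\in\prod_iA_i$ some $m\in\mathcal M$ satisfies $\rho(m(x_i),s_i)\le\gamma$ for all $i$.

**Definition 3.1.** Let $d\ge1$ and $0<\gamma\le1$. Laws $\lambda^0,\lambda^1$ are *$(d,\gamma)$-twins* if there are $t\ge d$ inputs $x_i$ and finitely supported laws $\nu_i^0,\nu_i^1$ such that:

- (T1) for each $a\in\{0,1\}$, the inputs are $\gamma$-shattered with values $(\operatorname{supp}\nu_i^a)_i$;
- (T2) $\frac1t\sum_i\|p_{\nu_i^0}-p_{\nu_i^1}\|_1\le\gamma$;
- (T3) $W\big(\lambda^a,\frac1t\sum_i\nu_i^a\big)\le\gamma$ for each $a$.

They are *twins* if this holds for all $d$ and $\gamma$. Let $G(d,\gamma)$ be the supremum of $|\Theta(\lambda^1)-\Theta(\lambda^0)|$ over $(d,\gamma)$-twins. The *twin gap* $G$ is the same supremum over twins.

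The definition involves only the values that $\mathcal M$ takes on finite sets. Repeating a single input captures non-identifiability, such as two likelihood ratios that give the same outcome law.

**Theorem 3.2.** *If $\lambda^0,\lambda^1$ are $(d,\gamma)$-twins, there are priors $\Pi^0,\Pi^1$ on instances with*

$$\mathbb E_{\Pi^a}W(\lambda,\lambda^a)\le2\gamma+Cd^{-1/(k+2)},$$

*whose laws of $n$ observations are within total variation distance $n^2/d+Cn\gamma$.*

### 3.2 Tests that separate non-twins

A *test* is an array $g=(g_i)_{i\le n}$ with $g_i\in[-1,1]^{\mathcal Z}$. The *type* of a word is the empirical distribution of its letters.

**Lemma 3.3.** *Let $\Gamma$ be an alphabet of size $q\ge2$, and let $\Delta:\Gamma\to\mathbb R^{\mathcal Z}$ satisfy $\|\Delta(\cdot)\|_1\le2$. Let $d\ge1$ and $0<\xi\le1/2$. Suppose that all words of a nonempty set $H\subseteq\Gamma^n$ have type $\tau$. Then at least one of the following holds, with an absolute constant $C$.*

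*(a) There is a set $\mathcal T$ of tests with $\log|\mathcal T|\le Cd(q/\xi)^7+\log n$ such that every $\sigma\in H$ satisfies $\frac1n\sum_i\langle g_i,\Delta(\sigma_i)\rangle>\xi$ for some $g\in\mathcal T$.*

*(b) There are $t\ge d$ indices $i_1,\dots,i_t$ and laws $\nu_1,\dots,\nu_t$ on $\Gamma$ such that*

$$\prod_j\operatorname{supp}\nu_j\subseteq\{(\sigma_{i_1},\dots,\sigma_{i_t}):\sigma\in H\},$$

$$\frac1t\sum_j\|\mathbb E_{\nu_j}\Delta\|_1\le16\xi,\qquad\Big\|\frac1t\sum_j\nu_j-\tau\Big\|_1\le10\xi.$$

The set $H$ may be exponentially large and impossible to learn. Algorithm 1 applies the lemma to *pairs* of candidate explanations of the data.

---

**Algorithm 1** Confidence set for the profile

1. **Input:** samples $(X_i,Z_i)_{i\le n}$, model $\mathcal M$, parameters $d,\gamma$. Set $\xi=\gamma/16$.
2. Round states to a $\xi/(4L)$-net $\Sigma\subseteq\mathcal S$. Let $F\subseteq\Sigma^n$ consist of the rounded words $(m(X_i))_{i\le n}$, $m\in\mathcal M$.
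3. View $F\times F$ as words over $\Gamma=\Sigma^2$, set $\Delta(s,s')=p_s-p_{s'}$, and split these words by type.
4. For every type at which Lemma 3.3(b) fails, collect the tests from (a).
5. Retain $s\in F$ if $\big|\frac1n\sum_i(g_i(Z_i)-\langle g_i,p_{s_i}\rangle)\big|\le\xi/2$ for every collected test.
6. **Output:** the set $\hat\Lambda$ of laws within $W$-distance $\xi$ of the type of a retained word.

---

**Theorem 3.4.** *Any two members of $\hat\Lambda$ are $(d,\gamma)$-twins. If $n\ge Cd\,\gamma^{-14k-9}$, then for every instance, $\hat\Lambda$ contains the true profile with probability at least $1-e^{-cn\gamma^2}$.*

At fixed precision, the sample size is linear in $d$. The algorithm does not use $\Theta$, so one run serves every discrepancy.

### 3.3 Exact minimax error

We estimate $\Theta(\lambda)$ by the midpoint of the range of $\Theta$ on $\hat\Lambda$.

**Theorem 3.5 (main result).** *For every model and every discrepancy of Section 2:*

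*(i) The minimax error satisfies*

$$\lim_{n\to\infty}\mathcal E_n=\frac G2.$$

*In particular, $\Theta$ is estimable if and only if it takes equal values on every pair of twins.*

*(ii) If $\Theta$ is 1-Lipschitz, then for all $n$,*

$$\tfrac12G(n^3,n^{-3})-Cn^{-c}\ \le\ \mathcal E_n\ \le\ \tfrac12G(n^c,n^{-c})+Cn^{-c}.$$

*Hence $\mathcal E_n$ decays polynomially if and only if $G(d,1/d)$ does.*

*(iii) Suppose that the profile is known to lie in a set $\Omega$. Then the limiting minimax error lies between $\frac12G_{\operatorname{int}\Omega}$ and $\frac12G_{\overline\Omega}$. Here $G_A$ is the gap over twins with both members in $A$, and is zero if there are none.*

Part (iii) accommodates side conditions such as a well-conditioned confusion matrix. The theorem also says when the likelihood ratio can be bypassed. Twins may disagree about it in any way, as long as they agree about the discrepancy.

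### 3.4 Integral discrepancies

For averages of a local quantity, the obstruction simplifies and the rate improves. Call $(\nu^0,\nu^1)$ an *elementary twin* if:

- each law has at most $|\mathcal Z|+1$ atoms, and $p_{\nu^0}=p_{\nu^1}$;
- for all $t$ and $\gamma$, some $t$ inputs are $\gamma$-shattered both with the constant value set $\operatorname{supp}\nu^0$ and with the constant value set $\operatorname{supp}\nu^1$.

**Theorem 3.6.** *Let $\Theta(\lambda)=\int\Psi\,d\lambda$ with $\Psi$ continuous.*

*(i) $G$ is the maximum of $\int\Psi\,d\nu^1-\int\Psi\,d\nu^0$ over elementary twins.*

*(ii) If $\Psi$ is 1-Lipschitz, then for all $n\ge2$, $d$ and $\gamma$, with an absolute constant $C$,*

$$\mathcal E_n\le\frac{G(d,\gamma)}2+C\,(k|\mathcal Z|+L)\,\frac{\log n}{\gamma}\sqrt{\frac dn}.$$

*(iii) If $\mathcal S$ is finite, then $G/2\le\mathcal E_n\le G/2+C'n^{-1/2}\log n$ for $n\ge2$, where $C'$ depends on the problem but not on $n$.*

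With finitely many states, an integral discrepancy is therefore either not estimable or estimable at nearly the parametric rate.

## 4 Results for specific discrepancies

### 4.1 Importance divergence under covariate shift

Let $\mathcal C=\mathcal N\times\mathcal R$, where $\mathcal N$ is any class of posteriors and $\mathcal R$ is any class of unnormalized ratios $\mathcal X\to[1/B,B]$. Write $f_\eta(x)=\sum_y\eta_y(x)\ell_y(x)$ for the conditional loss. Let $\operatorname{fat}_\gamma(\mathcal R;A)$ be the largest number of points of $A$ on which $\mathcal R$ realizes every sign pattern with margin $\gamma$ around some fixed levels.

**Corollary 4.1.** *I-Div is estimable over $\mathcal N\times\mathcal R$ if and only if*

$$\sup_{\eta\in\mathcal N}\operatorname{fat}_\gamma\big(\mathcal R;\{f_\eta\ge\gamma\}\big)<\infty\qquad\text{for every }\gamma>0.$$

This gives an exact meaning to a hypothesis-oriented ratio class. The ratios must be simple wherever the hypothesis can incur loss, although that region need not be known or learnable.

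It also shows that replacing the risk gap by its upper bound I-Div has a cost. Suppose that $\mathcal X$ is infinite, $\mathcal R$ is unrestricted, and the posterior is known with $f_\eta$ bounded away from zero. Sample means of $f_\eta$ estimate the risk gap, whereas I-Div is not estimable.

### 4.2 Convex models

Let states be outcome laws, so that $\mathcal S$ is the simplex on $\mathcal Z$ and $p_s=s$. Call a segment $[s,s']$ *shattered* if, for all $t$ and $\gamma$, some $t$ inputs are $\gamma$-shattered with the constant value set $\{s,s'\}$.

**Corollary 4.2.** *If $\mathcal M$ is convex and $\Psi$ is continuous, then $\int\Psi\,d\lambda$ is estimable if and only if $\Psi$ is affine on every shattered segment.*

For binary outcomes, the Bayes error is thus estimable exactly when no shattered segment has $1/2$ in its interior. The conditional entropy is estimable exactly when every shattered segment is a point.

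### 4.3 Different sample sizes

Theorems 3.2 and 3.4 leave the range from $\sqrt d$ to $d$. Both ends occur, so neither dependence on $d$ can be improved.

**Proposition 4.3.** *Let $\mathcal S=\{0,\frac12,1\}$ with Bernoulli outcomes, and let $\Theta=\int\min(s,1-s)\,d\lambda$. Let $\mathcal M$ consist of the constant $\frac12$ and a binary class of VC dimension $V\ge1$. Then $G(V,\gamma)\ge\frac12$ and $G(2V,\gamma)\le2\gamma$ for every $\gamma<\frac12$. The sample size needed for error $\frac1{10}$ has order $\sqrt V$ for the class of all functions on $V$ points. It has order $V$ for the parities on $\{0,1\}^V$.*

## 5 Limitations

The results are information-theoretic, and Algorithm 1 uses exhaustive search. The limit in Theorem 3.5 is exact, but its polynomial rates are not sharp, and their exponents deteriorate with the dimension of the state. We treat finite outcome sets and restrict the input distribution only through the profile. A smooth input density, for example, may permit estimation in further cases.

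## 6 Conclusion

With finite outcomes and an unrestricted input distribution, twin shattering decides which discrepancies can be estimated and gives the exact limiting error. Because the model is arbitrary, the criterion applies when the posterior, the density ratio and the likelihood ratio constrain one another, and when none of them can be learned.

## A Related work

### A.1 Discrepancy and functional estimation

Donoho and Liu [7] reduce functional estimation to testing between convex hulls of $n$-sample laws. They obtain an explicit modulus for linear functionals on convex models. Polyanskiy and Wu [8] obtain a modulus between mixing laws for separable functionals of a high-dimensional parameter. This is the closest precedent for the expression in Theorem 3.6(i). Their coordinates vary freely, up to moment constraints, whereas our model may impose arbitrary dependence among inputs. Lower bounds from product priors with matching outcome laws are standard [3, 9, 10], and Theorem 3.2 uses that idea. The new statement is that such priors account for the entire limiting error of every model.

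### A.2 Performance prediction

Garg et al. [11] study the identifiability of test accuracy. Sharp rates are known for the related treatment-effect problem on an unrestricted finite domain [3, 12]. Multiaccuracy suffices for estimating means under covariate shift [13], and Hu and Peale [14] characterize realizable multiaccuracy by a mutual fat-shattering dimension. This gives a sufficient condition for one bilinear functional and two separately specified classes. Step 5 of Algorithm 1 is a multiaccuracy check, with tests supplied by Lemma 3.3.

### A.3 Combinatorial characterizations

Shattering characterizes uniform convergence and learning [5, 6], recently at the optimal scale [15]. Blais and Yoshida [16] characterize constant-sample testability of Boolean functions under the uniform distribution. Blais, Ferreira Pinto and Harms [17] prove distribution-free testing lower bounds from a variant of VC dimension.

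Our proofs borrow three further ideas. Conditioning on random coordinates to reduce dependence comes from [18, 19]. Lemma C.1 is a weighted, multi-letter form of Pajor's lemma [20]; see also [21]. The counting potential in Appendix C.5 adapts the disambiguation argument of [22].

## B Pooling the training and test samples

Given $\mathcal C$, let the model consist of the maps

$$x\mapsto\big(\eta(x),\,a\,w(x,\cdot),\,\ell(x)\big),\qquad(\eta,w)\in\mathcal C,\quad a\in[1/B,B].$$

Its states are triples $s=(\eta,w,\ell)$ with $w\in[B^{-2},B^2]^{\mathcal Y}$. Put $\bar w=\sum_y\eta_yw_y$ and

$$p_s(y)=\frac{\eta_y}{1+\bar w},\qquad p_s(?)=\frac{\bar w}{1+\bar w}.$$

For an instance, $\pi=p_\lambda(?)$ and $1-\pi$ are both at least $1/(1+B^2)$. Writing $s=m(x)$, define

$$P(dx,y)=\frac{p_s(y)}{1-\pi}\,\mu(dx),\qquad Q(dx,y)=\frac{p_s(y)w_y}{\pi}\,\mu(dx).$$

This pair is allowed by $\mathcal C$, and its I-Div is

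$$\Theta(\lambda)=\int\Psi_\pi\,d\lambda,\qquad\Psi_\pi(s)=\sum_yp_s(y)\,\ell_y\left|\frac{w_y}\pi-\frac1{1-\pi}\right|.\tag{1}$$

The function (1) is Lipschitz in $W$. Moving the absolute value outside the integral gives the risk gap, which is also Lipschitz. The same formulas express each f-divergence as a continuous function of $\lambda$.

Given $N$ samples from each distribution, fair coins produce $N$ pooled observations, with $\mu=(P_X+Q_X)/2$ and $a=1/\mathbb E_Pw$. Conversely, $\lceil2(1+B^2)N\rceil$ pooled observations contain $N$ of each kind, except with probability $2e^{-N/4}$. Given the kinds, these are independent samples from $P$ and $Q_X$. For any discrepancy determined by $(P,Q)$, the two minimax errors therefore have the same limit and the same polynomial rates.

## C Proofs

We use that $\mathcal S$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^k$ for $\varepsilon\le1$, and that $W$ is at most total variation distance.

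### C.1 Proof of Theorem 3.2

Take $x_i$ and $\nu_i^a$ from Definition 3.1, and let $\mu=\frac1t\sum_i\delta_{x_i}$. Under $\Pi^a$, draw $s_i\sim\nu_i^a$ independently and choose $m$ by (T1).

Rounding to an $\varepsilon$-net and bounding the variance of each cell frequency gives

$$\mathbb E\,W\Big(\frac1t\sum_i\delta_{s_i},\frac1t\sum_i\nu_i^a\Big)\le2\varepsilon+\sqrt{(3/\varepsilon)^k/t}.$$

Taking $\varepsilon=d^{-1/(k+2)}$ and using (T1) and (T3) proves the first claim.

Generate the inputs through independent uniform indices $I_1,\dots,I_n\in[t]$, and reveal these indices. Replacing $p_{m(x_i)}$ by $p_{s_i}$ changes each data law by at most $nL\gamma$ in total variation. The indices are distinct except with probability $n^2/t$. Given distinct indices, the modified outcomes are independent with laws $p_{\nu^a_{I_j}}$. The distance between the two conditional laws is then at most $\sum_j\|p_{\nu^0_{I_j}}-p_{\nu^1_{I_j}}\|_1$. By (T2), this sum has expectation at most $n\gamma$. ∎

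### C.2 Proof of Lemma 3.3

We first turn large product measure into shattering.

**Lemma C.1.** *Let $\nu=\nu_1\otimes\dots\otimes\nu_b$ be a law on $\Gamma^b$. Let $A_j$ be nonempty sets whose letters each have $\nu_j$-probability at least $u$. Let $J\subseteq[b]$ include each index independently with probability $u$. Then every $E\subseteq\Gamma^b$ satisfies*

$$\Pr\Big(\prod_{j\in J}A_j\subseteq E|_J\Big)\ge\nu(E).$$

*For $J=\emptyset$, the inclusion means that $E$ is nonempty.*

*Proof.* Let $\mathcal D(E)$ be the family of sets $J$ satisfying the inclusion. We use induction on $b$, the case $b=0$ being immediate. Let $E_\alpha\subseteq\Gamma^{b-1}$ be the slice with last letter $\alpha$. For every $J'\subseteq[b-1]$,

$$(1-u)\mathbf 1\{J'\in\mathcal D(E)\}+u\mathbf 1\{J'\cup\{b\}\in\mathcal D(E)\}\ge\sum_\alpha\nu_b(\alpha)\mathbf 1\{J'\in\mathcal D(E_\alpha)\}.$$

Indeed, if $J'\in\mathcal D(E_\alpha)$ for all $\alpha\in A_b$, the left side is one. Otherwise the right side is at most $1-u$, and it is zero unless $J'\in\mathcal D(E)$. Average over $J'$ and apply the induction hypothesis. ∎

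Now assume that (b) fails. Set

$$u=\xi/q,\qquad b=\lceil6du^{-3}\log(2q+4)\rceil,\qquad R=\lceil25u^{-3}\log q\rceil.$$

Say that a test *catches* a word if the inequality in (a) holds.

*Claim.* For every nonempty $H'\subseteq H$, some set of at most $q^{Rb}$ tests catches at least a fraction $\xi/2$ of $H'$.

Apply the claim repeatedly to the uncaught words. Since $|H|\le q^n$, none remain after at most $1+(2/\xi)n\log q$ rounds. As $Rb\log q\le Cd(q/\xi)^7$, this gives (a). It remains to prove the claim.

**Step 1: conditioning.** Let $\sigma$ be uniform on $H'$. Independently, let $I_1,I_2,\dots$ be independent uniform indices in $[n]$. Put $\omega_j=(I_l,\sigma_{I_l})_{l\le j}$, and let $h_j$ be the conditional entropy of $\sigma_{I_{j+1}}$ given $(I_{j+1},\omega_j)$. Conditioning reduces entropy, so $\log q\ge h_0\ge h_1\ge\dots\ge0$. Hence some $j_0\in\{0,b,\dots,(R-1)b\}$ satisfies

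$$h_{j_0}-h_{j_0+b}\le(\log q)/R.$$

Write $\omega=\omega_{j_0}$. Let $\nu_i^\omega$ be the conditional law of $\sigma_i$, and put $\beta_i^\omega=\|\mathbb E_{\nu_i^\omega}\Delta\|_1$. All words have type $\tau$, so $\frac1n\sum_i\nu_i^\omega=\tau$.

**Step 2: large conditional means give tests.** Suppose that $\mathbb E\frac1n\sum_i\beta_i^\omega\ge2\xi$. Fix values of $I_1,\dots,I_{j_0}$ for which this inequality holds conditionally. Let $g_i^\omega$ be the sign vector of $\mathbb E_{\nu_i^\omega}\Delta$. There are at most $q^{j_0}$ such tests. The variable $\frac1n\sum_i\langle g_i^\omega,\Delta(\sigma_i)\rangle$ is at most $2$ and has mean at least $2\xi$. It therefore exceeds $\xi$ with probability at least $\xi/2$, as the claim requires.

**Step 3: small conditional means give a nearly independent block.** Suppose instead that the expectation is less than $2\xi$. We derive (b), a contradiction. For $j\le b$, write $i_j=I_{j_0+j}$, $\nu_j=\nu^\omega_{i_j}$ and $\beta_j=\beta^\omega_{i_j}$.

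Let $U$ be the KL divergence of the conditional law of $(\sigma_{i_j})_{j\le b}$, given $\omega$ and the indices, from $\bigotimes_j\nu_j$. By the chain rule,

$$\mathbb EU=bh_{j_0}-\sum_{j=0}^{b-1}h_{j_0+j}\le\frac{b\log q}R.$$

Given $\omega$, the $\nu_j$ are independent with mean $\tau$. Thus

$$\mathbb E\Big\|\frac1b\sum_j\nu_j-\tau\Big\|_1\le\sqrt{q/b}\le\xi.$$

By Markov's inequality, we can fix $\omega$ and the indices so that simultaneously

$$U\le\frac{4b\log q}R,\qquad\frac1b\sum_j\beta_j\le8\xi,\qquad\Big\|\frac1b\sum_j\nu_j-\tau\Big\|_1\le4\xi.\tag{2}$$

The conditional law is supported on $E=\{(\sigma_{i_j})_{j\le b}:\sigma\in H\}$. Data processing gives

$$\Big(\bigotimes_j\nu_j\Big)(E)\ge e^{-U}>e^{-u^3b/6}.$$

**Step 4: extracting a representative product set.** Let $A_j=\{\alpha:\nu_j(\alpha)\ge u\}$, so that $\nu_j(A_j)\ge1-\xi$. Draw $J$ as in Lemma C.1. With probability greater than $e^{-u^3b/6}$, we have $\prod_{j\in J}A_j\subseteq E|_J$.

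For any fixed numbers $a_j\in[0,1]$, Bernstein's inequality gives

$$\Pr\Big(\Big|\sum_{j\in J}a_j-u\sum_{j\le b}a_j\Big|>u^2b\Big)\le2e^{-u^3b/3}.$$

Apply this to the $q+2$ sequences $(1)_j$, $(\beta_j/2)_j$ and $(\nu_j(\alpha))_j$, $\alpha\in\Gamma$. By the choice of $b$, the total failure probability is at most $e^{-u^3b/6}$. So some $J$ satisfies the inclusion and all these deviation bounds.

For this set, $t=|J|\ge ub/2\ge d$. The average of each sequence over $J$ is within $2u^2b/t\le4u$ of its average over $[b]$. By (2) and $q\ge2$,

$$\frac1t\sum_{j\in J}\beta_j\le12\xi,\qquad\Big\|\frac1t\sum_{j\in J}\nu_j-\tau\Big\|_1\le8\xi.$$

Conditioning $\nu_j$ on $A_j$ changes it by at most $2\xi$ in $\ell_1$, and changes $\beta_j$ by at most $4\xi$. The conditioned laws satisfy (b). ∎

### C.3 Proof of Theorem 3.4

We may assume $|\Sigma|\ge2$, since a one-point state space is trivial. Let $s,s'$ be retained words. Every collected test satisfies

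$$\frac1n\sum_i\langle g_i,p_{s_i}-p_{s_i'}\rangle\le\xi.$$

Hence alternative (b) holds for the type of $(s,s')$. Let $\nu_j^0,\nu_j^1$ be the two marginals of the laws that it provides.

Any choice of letters from the supports of one family of marginals extends to a choice from the joint supports. This gives (T1) on the inputs $X_{i_j}$, at precision $\xi/(4L)$. Condition (T2) holds with $16\xi=\gamma$. For laws within $\xi$ of the types of $s$ and $s'$, condition (T3) holds with $11\xi\le\gamma$. This proves the first statement.

The collected set $\mathcal T$ depends only on the inputs. There are at most $(n+1)^q$ types, where $q=|\Sigma|^2\le C\gamma^{-2k}$. Therefore

$$|\mathcal T|\le(n+1)^{q+1}\exp\big(Cd(q/\xi)^7\big).$$

Rounding changes the mean of each test by at most $\xi/4$. By Hoeffding's inequality, conditionally on the inputs, the true rounded word is retained except with probability $2|\mathcal T|e^{-n\xi^2/32}$.

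Its type is within $\xi$ in $\ell_1$ of the rounded profile, except with probability $2^{|\Sigma|}e^{-n\xi^2/2}$. On that event, it is within $W$-distance $\xi$ of the true profile. For $n\ge Cd\gamma^{-14k-9}$, the two failure probabilities sum to at most $e^{-cn\gamma^2}$. ∎

### C.4 Proof of Theorem 3.5

Any limit of $(d,1/d)$-twins as $d\to\infty$ is a pair of twins, by the triangle inequality in (T3). Compactness and continuity thus give $G(d,1/d)\to G$.

Use the midpoint estimator, with any value in the range of $\Theta$ when $\hat\Lambda$ is empty. Theorem 3.4 gives

$$\mathcal E_n\le\tfrac12G(d,\gamma)+(\max\Theta-\min\Theta)e^{-cn\gamma^2}\qquad\text{for }n\ge Cd\gamma^{-14k-9}.\tag{3}$$

For the lower bound, take the priors of Theorem 3.2. Let $\delta$ be the total variation distance between their data laws, and put $\theta^a=\Theta(\lambda^a)$. Every estimator satisfies

$$\mathbb E_0|\hat\theta-\theta^0|+\mathbb E_1|\hat\theta-\theta^1|\ge(1-\delta)|\theta^1-\theta^0|.$$

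It follows that

$$\mathcal E_n\ge\tfrac12(1-\delta)|\theta^1-\theta^0|-\max_a\mathbb E_{\Pi^a}|\Theta(\lambda)-\theta^a|.\tag{4}$$

(i) For twins, let $d\to\infty$ and $\gamma\to0$ in (4) at fixed $n$. Uniform continuity gives $\mathcal E_n\ge G/2$. In (3), take $\gamma=1/d$, and let first $n$ and then $d$ tend to infinity.

(ii) The range of $\Theta$ has length at most one, so (4) gives

$$\mathcal E_n\ge\tfrac12G(d,\gamma)-C\big(n^2/d+n\gamma+d^{-1/(k+2)}\big).\tag{5}$$

Take $d=1/\gamma=n^3$ in (5). Take $d=1/\gamma=n^{1/(28k+20)}$ in (3), which is allowed for all sufficiently large $n$. Enlarging $C$ covers the remaining $n$.

(iii) For the upper bound, take the midpoint over $\hat\Lambda\cap\Omega$ and repeat the compactness argument. For twins in the interior of $\Omega$, the priors put the profile in $\Omega$ with probability tending to one. Conditioning on that event changes (4) by a vanishing amount. ∎

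### C.5 Proof of Theorem 3.6

**(i)** Elementary twins are twins, so their gap is at most $G$. Conversely, compactness gives twins with $\Theta(\lambda^1)-\Theta(\lambda^0)=G$. For each $d$, take witnesses at precision $1/d$. By Carathéodory's theorem, each $\nu_i^a$ can be replaced by a law on at most $z=|\mathcal Z|+1$ of its atoms, with the same outcome law and the same mean of $\Psi$.

Encode each resulting pair by its $2z$ atoms and their weights, repeating atoms if necessary. These codes lie in a compact space. Along a subsequence, their empirical distributions converge weakly to a law $\kappa$. Under $\kappa$, the continuous function $\|p_{\nu^0}-p_{\nu^1}\|_1$ has mean zero, and $\int\Psi\,d(\nu^1-\nu^0)$ has mean $G$. So some code in the support of $\kappa$ has equal outcome laws and gap at least $G$.

Every neighborhood of this code contains unboundedly many coordinates of a single witness as $d\to\infty$. Restricting to those coordinates gives the shattering required of an elementary twin.

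**(ii)** We may assume $\gamma\ge1/n$, since otherwise the bound exceeds one. Define $F$, $\Gamma$ and $\Delta$ as in Algorithm 1, using a $1/n$-net. Then $q=|\Gamma|\le(3n)^{2k}$. Put $H=F\times F$, $G_0=G(d,\gamma)$ and $\phi(s,s')=\Psi(s)-\Psi(s')$.

Call $A\subseteq\Gamma$ *bad* if some law $\nu$ on $A$ has $\|\mathbb E_\nu\Delta\|_1\le\gamma$ and $\mathbb E_\nu\phi>G_0$. By Carathéodory's theorem, every bad set contains a bad set of size at most $z$.

A *bad cube* of $H'\subseteq H$ consists of $J\subseteq[n]$ and bad sets $(A_i)_{i\in J}$ of size at most $z$, with $\prod_{i\in J}A_i\subseteq H'|_J$. Necessarily $|J|<d$, or its marginal laws would give $(d,\gamma)$-twins with gap above $G_0$. There are thus at most $M=(nq^z+1)^d$ bad cubes. Also, no singleton $\{\sigma_i\}$ with $\sigma\in H$ is bad, because the input $X_i$ could be repeated arbitrarily often.

Let $c_i(H')$ count the bad cubes with $J\subseteq\{i,\dots,n\}$. The empty cube counts when $H'\ne\emptyset$. Write $H'_{i,\alpha}$ for the words of $H'$ whose $i$th letter is $\alpha$, and define

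$$A(i,H')=\Big\{\alpha:\ c_{i+1}(H'_{i,\alpha})>\frac z{z+1}\,c_i(H')\Big\}.$$

This set is not bad. Otherwise, take a bad subset $A$ with $|A|\le z$, and write $c_*=c_i(H')$. For each $\alpha\in A$, the cubes counted by $c_{i+1}(H'_{i,\alpha})$ omit fewer than $c_*/(z+1)$ of the $c_*$ cubes. In particular, fewer than $c_*/(z+1)$ cubes use coordinate $i$. But more than $c_*/(z+1)$ cubes are common to all these slices, and each extends by $(i,A)$ to a distinct cube using $i$. This is a contradiction.

Now scan any $\sigma\in H$ from left to right, starting with $H'=H$. If $\sigma_i\in A(i,H')$, record the list $A_i=A(i,H')$. Otherwise record $A_i=\{\sigma_i\}$, replace $H'$ by $H'_{i,\sigma_i}$, and call the step exceptional.

The count $c_i(H')$ never increases during the scan and stays at least one. It shrinks by a factor $z/(z+1)$ or less at each exceptional step, so there are at most $(z+1)\log M$ such steps. Their positions and letters determine all the lists. The logarithm of the number of possible list sequences is therefore at most

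$$(z+1)\log M\cdot\log(nq+1)\le Ck^2z^2d\log^2n.$$

Every recorded list $A$ is nonempty and not bad. Since $\phi\le1$, each law $\nu$ on $A$ satisfies $\mathbb E_\nu\phi-\gamma^{-1}\|\mathbb E_\nu\Delta\|_1\le G_0$. The minimax theorem gives $g_A\in[-1,1]^{\mathcal Z}$ with

$$\phi(\alpha)\le G_0+\gamma^{-1}\langle g_A,\Delta(\alpha)\rangle\qquad(\alpha\in A).\tag{6}$$

Use the tests $(g_{A_i})_{i\le n}$, one for each list sequence. Retain the words whose residual on every test is at most

$$\varepsilon=C(kz+L)\log n\,\sqrt{d/n}$$

in absolute value. Hoeffding's inequality shows that the true rounded word is retained with probability at least $1-1/n$. By (6), the averages of $\Psi$ on any two retained words differ by at most $G_0+2\varepsilon/\gamma$. The average on the true word has expected distance at most $1/n+n^{-1/2}$ from $\Theta(\lambda)$. The midpoint estimator proves the bound.

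**(iii)** The lower bound was proved in Appendix C.4. For the upper bound, repeat (ii) without rounding. Call a set bad if it supports a law with $\mathbb E\Delta=0$ and $\mathbb E\phi>G$.

There are finitely many bad sets. If bad cubes had unbounded size over all samples, one bad set would be repeated unboundedly often, giving twins with gap above $G$. So their size is bounded. For each nonempty set $A$ that is not bad, linear programming duality gives $g_A\in\mathbb R^{\mathcal Z}$ with $\phi\le G+\langle g_A,\Delta\rangle$ on $A$. If $\mathbb E\Delta=0$ is infeasible on $A$, strict separation gives such a vector. These finitely many vectors are uniformly bounded, and the rest of the argument applies. ∎

### C.6 Proof of Corollary 4.1

We use the model of Appendix B. The ratio coordinate is now a scalar $w$, and we write $f(s)=\sum_y\eta_y\ell_y$.

**Sufficiency.** Twins have the same $\pi$, by (T2) and (T3). By Theorems 3.5 and 3.6(i), it suffices to show that every elementary twin $(\nu^0,\nu^1)$ gives equal means to $\Psi_\pi$, for each fixed $\pi$.

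All atoms of both laws have the same loss vector, since they are approximated arbitrarily well at a common input. The number

$$\int\frac{f(s)}{1+w}\,d\nu^a=\sum_y\ell_y\,p_{\nu^a}(y)$$

therefore does not depend on $a$. If it is zero, both means of $\Psi_\pi$ vanish.

Otherwise each $\nu^a$ has an atom with $f>0$. Choosing this atom at every input shows that the shattered sequences lie in sets $\{f_\eta\ge\gamma_0\}$, for a fixed $\gamma_0>0$.

Suppose that two atoms of $\nu^a$ have ratios $w_-<w_+$. Multiples of functions in $\mathcal R$ then realize all $2^t$ sign patterns around $(w_-+w_+)/2$, with a fixed positive margin. Round the multipliers to a fixed finite grid, fine enough to keep half of this margin. One multiplier serves a fixed fraction of the patterns. By the Sauer–Shelah lemma, $\mathcal R$ fat-shatters subsets of unbounded size at a fixed scale. This contradicts the assumption.

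So $w$ is constant under each $\nu^a$, and $p_{\nu^0}(?)=p_{\nu^1}(?)$ makes the constants equal. By (1), the two means of $\Psi_\pi$ agree.

**Necessity.** Suppose that the supremum is infinite at scale $\gamma$. We first extract two-valued patterns, by the counting argument of [6].

Take $t$ fat-shattered points in some set $\{f_\eta\ge\gamma\}$. Round one witnessing ratio for each sign pattern to a grid with $q$ values and mesh below $\gamma/2$. This gives $2^t$ words, any two of which differ by at least $\gamma$ in some coordinate.

For a subset $E$ of these words, let $c(E)$ count the product sets contained in coordinate projections of $E$ whose factors are pairs of values at distance at least $\gamma$. Include the empty product. If $|E|\ge2$, pair up its words. At least $|E|/(3tq^2)$ pairs are separated at the same coordinate by the same two values. Let $E_-,E_+$ be the corresponding slices. Their product sets do not use that coordinate, and each one common to both slices extends along it. Hence $c(E)\ge c(E_-)+c(E_+)$.

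Iterating gives at least $2^{\lfloor t/\log_2(3tq^2)\rfloor}$ product sets. Only polynomially many have a bounded number of coordinates. Thus arbitrarily long product sets exist at every grid precision.

Apply the compactness argument of Appendix C.5(i) to the posterior, the loss vector and the two ratio values at each coordinate. It gives states $s_\pm=(\eta,w_\pm,\ell)$ with $f(s_\pm)\ge\gamma$ and $1/B\le w_-<w_+\le B$. The set $\{s_-,s_+\}$ is shattered on arbitrarily long sequences at every precision.

Define $w_0$ by

$$\frac1{1+w_0}=\frac12\Big(\frac1{1+w_-}+\frac1{1+w_+}\Big).$$

Since $w_+/w_-\le B^2$, one of $w_0/w_-$ and $w_0/w_+$ lies in $[1/B,B]$. Rescaling the corresponding constant pattern realizes $s_0=(\eta,w_0,\ell)$ on the same sequences, to arbitrary precision. Hence $\delta_{s_0}$ and $\frac12(\delta_{s_-}+\delta_{s_+})$ are twins. By (1), I-Div is zero for the first and positive for the second. ∎

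### C.7 Proof of Corollary 4.2

Suppose that a sequence is $\gamma$-shattered with the constant value set $A$. Every point of $(\operatorname{conv}A)^t$ is a convex combination of points of $A^t$. Convexity of $\mathcal M$ realizes it at the same precision.

For an elementary twin, every segment in $\operatorname{conv}\operatorname{supp}\nu^a$ is therefore shattered. If $\Psi$ is affine on these segments, then $\int\Psi\,d\nu^a=\Psi(p_{\nu^a})$, and the gap is zero.

Conversely, suppose that $\Psi$ is not affine on a shattered segment. Then some law on its endpoints and the point mass at that law's mean give different values to $\Theta$. These two laws are twins. ∎

### C.8 Proof of Proposition 4.3

On $V$ shattered points, compare the uniform law on $\{0,1\}$ with $\delta_{1/2}$. This gives $G(V,\gamma)\ge1/2$.

For $\gamma<1/2$, shattering is exact. On $t\ge2V$ inputs, each side of a witness is either identically $1/2$ or entirely binary. If the sides were of different kinds, (T2) would force at least $(1-\gamma)t>V$ coordinates to take both binary values freely. This is impossible. So the sides are of the same kind, and (T3) bounds the gap by $2\gamma$.

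Inequality (3) with $\gamma=1/20$ now gives the upper bound $CV$. Inequality (5) with $\gamma\to0$ gives the lower bound $c\sqrt V$.

On $V$ points, a batch of $C\sqrt V$ inputs contains a repetition with probability at least $1/2$, for every $\mu$. The two outcomes at the first repeated input disagree with probability $1/2$ under the constant map, and never under a binary map. A constant number of batches therefore suffices.

For parities, let $\mu$ be uniform and choose the parity uniformly. At most $V-5$ inputs are linearly independent with probability at least $31/32$. Their outcomes are then independent fair bits, exactly as under the constant map. The minimax error is consequently at least $\frac14\cdot\frac{31}{32}>\frac1{10}$. ∎
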